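# The Tractability Frontier of Projection-Free Well-Designed SPARQL Queries over a DL-Lite Knowledge Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal admissible canonical answers are a semantics for SPARQL over a Knowledge Base (KB), proposed by Corman and Xiao. We ask which classes of queries can be evaluated efficiently under it. We answer this for unions of well-designed queries without projection, over $\textit{DL-Lite}_{\mathcal R}$ KBs, with the Skolem chase as canonical model. The answer is given by a computable measure, the *leaf width*. If it is bounded on a class, then evaluation is fixed-parameter tractable in the size of the query, and polynomial over KBs of bounded depth. If it is unbounded on a recursively enumerable class, then evaluation is not fixed-parameter tractable unless FPT = W[1], even at depth one. Without UNION, the leaf width is the largest treewidth among the cores of explicit patterns. This frontier differs from the one for plain graphs: some class is polynomial over plain graphs, but NP-hard and W[1]-hard with a single axiom. We also show that the whole fragment is $\Theta_2^p$-complete, so the coNP bound previously stated for it fails unless NP = coNP.

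## 1 Introduction

The OPTIONAL operator of SPARQL (OPT below) lets a query return a partial answer when some data is missing. Over a *Knowledge Base* (KB), data can be missing in a second way: the background theory may guarantee that an object exists without naming it. Corman and Xiao [5] proposed a semantics for this situation, called *maximal admissible canonical answers*. The query is evaluated over the canonical model of the KB, and the optional parts of an answer that involve anonymous elements are then dropped.

In Example 1, the data says that Alice is a trucker who drives a Beetle, and the theory says that every trucker drives something at work.

**Example 1.**

$\mathcal A=\{\texttt{Trucker(Alice)},\ \texttt{drives(Alice,Beetle)}\}$

$\mathcal T=\{\texttt{Trucker}\sqsubseteq\exists\texttt{drivesAtWork},\ \texttt{drivesAtWork}\sqsubseteq\texttt{drives}\}$

$q=\texttt{Trucker}(x)\ \text{OPT}\ \texttt{drives}(x,y)$

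There are two answers, $\{x\mapsto\texttt{Alice},y\mapsto\texttt{Beetle}\}$ and $\{x\mapsto\texttt{Alice}\}$. Over a plain graph, the first would rule out the second. Here an optional part can stay unbound for two reasons: it has no match, or one of its matches uses an anonymous element. The first condition is unaffected when redundant atoms are removed from the optional part. The second is affected, since a redundant variable may be the very one that is matched anonymously.

Removing redundancy is what delimits the tractable queries over plain graphs [8, 15]. So we ask: *which classes of queries remain tractable over a KB?* We answer this for unions of well-designed queries without projection, over $\textit{DL-Lite}_{\mathcal R}$ KBs, with the Skolem chase as canonical model.

Section 2 fixes notation, and Section 3 reviews existing results. Section 4 shows that the second condition can be tested by making a single variable an anonymous leaf. Section 5 derives from this the *leaf width* of a query, and gives an explicit formula for it in the absence of UNION. Section 6 contains the main result (Proposition 7): assuming FPT ≠ W[1], a recursively enumerable class is fixed-parameter tractable iff its leaf width is bounded. That section also shows that one axiom is enough to move the frontier, determines the complexity of the whole fragment, and classifies classes of TBox–query pairs. All proofs are in the appendix.

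## 2 Preliminaries

### 2.1 Patterns

A *term* is an individual or a variable. An *atom* has the form $A(t)$ or $r(t,t')$, for a concept name $A$, a role name $r$ and terms $t,t'$. A *pattern* is a finite set of atoms. Graphs and interpretations are also viewed as sets of atoms.

A *match* (or homomorphism) of a pattern $P$ in a set of atoms $U$ is a map that fixes individuals and sends each atom of $P$ to an atom of $U$. We write $P\to U$ if there is one. The *sum* $P+P'$ is the union of $P$ and $P'$ after renaming their variables apart, and $\Sigma L$ is the sum of a finite set $L$ of patterns. The *core* of $P$ is a smallest subset of $P$ to which $P$ maps. Every homomorphism from a core to itself is an automorphism.

Two distinct terms are *neighbours* if they share an atom, and a *loop* is an atom $r(t,t)$. The *graph* of a pattern is the neighbour relation on its variables. The *treewidth* of a pattern is that of its graph, or 0 if it has no variables.

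### 2.2 Well-Designed Queries

A *pattern tree* is a rooted tree whose nodes are labelled with nonempty patterns, such that:

- the nodes containing any given variable are connected;
- each non-root node has a *new* variable, i.e. one that is absent from its parent.

A node with label $P$, whose children denote $q_1,\dots,q_m$, denotes the query $(\cdots(P\ \text{OPT}\ q_1)\cdots)\ \text{OPT}\ q_m$, where $P$ is read as the JOIN of its atoms. Every well-designed query built with JOIN and OPT can be translated into a pattern tree in polynomial time [11, 13]. **In this article, a query is a UNION of pattern trees.**

A *subtree* $S$ always contains the root. A *child of $S$* is a node outside $S$ whose parent is in $S$. For a mapping $\omega$, we write $\omega(S)$ and $\omega(c)$ for the atoms of $S$ and of a node $c$, with the variables in $\mathsf{dom}(\omega)$ replaced by their values.

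A mapping $\rho$ belongs to the set $\mathsf{sparqlAns}(t,U)$ of SPARQL answers to a tree $t$ over $U$ iff there is a subtree $S$ such that $\mathsf{dom}(\rho)=\mathsf{vars}(S)$, $\rho(S)\subseteq U$, and $\rho$ cannot be extended to a match of any child of $S$ [11]. Neither this fact nor the translation requires $U$ to be finite.

### 2.3 KBs and Maximal Admissible Canonical Answers

A *role* $R$ is a role name or its inverse, and a *basic concept* $B$ is a concept name or $\exists R$. A $\textit{DL-Lite}_{\mathcal R}$ KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of a TBox $\mathcal T$ and an ABox $\mathcal A$. The TBox is a finite set of inclusions and disjointness axioms between basic concepts or between roles. The ABox is a finite set of variable-free atoms. Entailment of assertions and inclusions is decidable in polynomial time [3]. All KBs are in this logic, and are satisfiable unless stated otherwise.

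Universal models are unique only up to homomorphic equivalence, and OPT can distinguish equivalent ones. We therefore fix $\mathsf{can}(\mathcal K)$ to be the Skolem chase. Its elements are the individuals of $\mathcal K$, which have *depth* 0, and *anonymous* elements $aR_1\cdots R_m$, which have depth $m\geq1$. It is built as follows.

- $B$ holds at an individual $a$ if $\mathcal K\models B(a)$, and at an element $dR$ if $\mathcal T\models\exists R^-\sqsubseteq B$. This determines the concept atoms.
- An element $d$ has the child $dR$ if $\mathcal T$ contains some $B\sqsubseteq\exists R$ such that $B$ holds at $d$.
- The role atoms are those entailed between individuals, and $R'(d,dR)$ whenever $\mathcal T\models R\sqsubseteq R'$.

So an anonymous element has no loop, and its only neighbours are its parent and its children. A KB has *depth at most $d$* if no element of its canonical model is deeper than $d$.

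**Definition 1 (Maximal admissible canonical answers [5]).** Let $t$ be a pattern tree. For each $\rho\in\mathsf{sparqlAns}(t,\mathsf{can}(\mathcal K))$ that maps the variables of the root to individuals, let $S_\rho$ be the largest subtree all of whose variables $\rho$ maps to individuals. Then $\mathsf{mCanAns}(t,\mathcal K)$ is the set of restrictions $\rho|_{\mathsf{vars}(S_\rho)}$. The answers to a UNION of trees are the answers to any of its trees.

This is the definition of [5], specialised to our fragment. Indeed, the admissible sets of variables of a pattern tree are the sets $\mathsf{vars}(S)$, and the branches of a top-level UNION are its trees.

The translation into pattern trees does not change these answers. Besides reordering joins, it replaces $(q_1\ \text{OPT}\ q_2)\ \text{JOIN}\ q_3$ with $(q_1\ \text{JOIN}\ q_3)\ \text{OPT}\ q_2$, and it removes each node without new variables after copying its label into its children. These steps preserve both SPARQL answers and admissible sets.

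## 3 Tractable Query Evaluation: Existing Results

The classifications in this section concern recursively enumerable classes, and assume FPT ≠ W[1].

Over plain graphs, a class of conjunctive queries is tractable iff its cores have bounded treewidth, by Dalmau, Kolaitis and Vardi [6] and Grohe [8]. Chen [4] extended this to unions. For our fragment, evaluation over plain graphs is coNP-complete [13]. Romero [15] showed that its tractable classes are those of bounded *domination width*, which without UNION coincides with *branch treewidth*. Mengel and Skritek [12] gave a classification for UNION-free queries without projection that also covers weakly well-designed ones. None of these results involves a TBox.

Over KBs, Barceló, Feier, Lutz and Pieris [2] characterised the fixed-parameter tractable classes of ontology-mediated queries in $\mathcal{ELHI}_\bot$, again through equivalence to bounded treewidth. Their queries are unions of conjunctive queries under certain answers. In that setting, a class that is tractable over plain graphs remains fixed-parameter tractable when ontologies are added to the query.

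For OPT over KBs, the semantics of Ahmetaj et al. [1] keeps only maximal mappings, so it does not return the second answer of Example 1. For $\mathsf{mCanAns}$, Table 2 of [5] states that well-designed queries with JOIN and OPT are coNP-complete. The argument assumes that, without projection, mappings that use anonymous elements can be discarded instead of restricted. This would lose the second answer of Example 1. Proposition 5 below gives the exact complexity.

We borrow three techniques. Merging the neighbours of an anonymous leaf is a standard step in query rewriting; see e.g. Eiter et al. [7]. Replacing homomorphism tests with pebble games is the method of [6, 15]. Encoding cliques in a pattern of large treewidth is Grohe's method [8].

## 4 Answers and Anonymous Elements

Call a match in $\mathsf{can}(\mathcal K)$ *anonymous* if it sends at least one variable to an anonymous element. From now on, $\omega$ denotes a mapping from some variables of the query to individuals, since no other mapping can be an answer.

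**Proposition 1.** *For a pattern tree $t$, we have $\omega\in\mathsf{mCanAns}(t,\mathcal K)$ iff there is a subtree $S$ such that:*

1. *$\mathsf{dom}(\omega)=\mathsf{vars}(S)$ and $\omega(S)\subseteq\mathsf{can}(\mathcal K)$;*
2. *for each child $c$ of $S$, the pattern $\omega(c)$ has either no match or an anonymous match in $\mathsf{can}(\mathcal K)$.*

To express anonymity by homomorphisms, take a fresh concept name $\star$. Let $\mathsf{can}^\star(\mathcal K)$ be $\mathsf{can}(\mathcal K)$ together with an atom $\star(e)$ for each anonymous element $e$.

**Definition 2 (Pinching).** Let $P$ be a pattern without $\star$. Let $v$ be a variable of $P$ that has no loop, and has at most one individual among its neighbours. The *pinching* $P^v$ is obtained by identifying all neighbours of $v$ (with that individual, if there is one) and adding $\star(v)$. For other variables, $P^v$ is undefined.

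Since each non-root node has a new variable, a tree has at most one subtree $S$ with $\mathsf{vars}(S)=\mathsf{dom}(\omega)$. With $S$ ranging over these subtrees in the trees of $q$, define
$$\Phi_{q,\omega}\;=\;\bigvee_{S}\Big(\omega(S)\ \wedge\bigwedge_{c\text{ child of }S}\big(\neg\,\omega(c)\ \vee\ \bigvee_v\omega(c)^v\big)\Big).$$
This is a propositional formula whose letters are patterns, and it is computable in polynomial time. To evaluate it *in $U$*, make a pattern $P$ true iff $P\to U$.

**Proposition 2.** *$\omega\in\mathsf{mCanAns}(q,\mathcal K)$ iff $\Phi_{q,\omega}$ is true in $\mathsf{can}^\star(\mathcal K)$.*

So however deep the canonical model is, each test needs to mark at most one variable, and that variable is a leaf.

## 5 Leaf Width

### 5.1 Queries with UNION

A *leaf pattern* is a pattern in which only variables are starred, and each starred variable has no loop and at most one neighbour, which is unstarred. All patterns in $\Phi_{q,\omega}$ are leaf patterns. So are subsets and sums of leaf patterns.

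Fix a number $n$ and a finite *vocabulary* of predicates and individuals. Let $\mathcal L$ be the set of leaf patterns over this vocabulary with at most $n$ atoms, up to renaming of variables. It is finite. The *type* of a set of atoms $U$ is
$$\mathsf{tp}(U)=\{P\in\mathcal L\mid P\to U\}.$$

If $L=\mathsf{tp}(U)$, then $\Sigma L\to U$, and so $L=\mathsf{tp}(\Sigma L)$. Hence the types are exactly the sets $L\subseteq\mathcal L$ satisfying this last equation, and they can be computed. The intersection of two types $L_1,L_2$ is a type, because $\Sigma(L_1\cap L_2)$ maps to both $\Sigma L_1$ and $\Sigma L_2$.

**Definition 3 (Width of a test).** A *test* is a Boolean function $\varphi$ on a family of types, where every type included in a member of the family is also a member. Its *width* is the least $k\geq0$ such that $\varphi(L_1)=\varphi(L_2)$ whenever $L_1$ and $L_2$ contain the same patterns of treewidth at most $k$.

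Given $q$ and $\omega$, let $n$ be one more than the number of atoms of $q$. Let the vocabulary consist of $\star$, the predicates of $q$, and the individuals in $q$ and $\omega$. For each type $L$, let $\varphi_{q,\omega}(L)$ be the value of $\Phi_{q,\omega}$ when exactly the patterns in $L$ are true.

**Definition 4 (Leaf width).** The *leaf width* $\mathsf{lw}(q)$ is the largest width of $\varphi_{q,\omega}$ over all $\omega$.

Up to renaming individuals that do not occur in $q$, there are finitely many $\omega$. So $\mathsf{lw}(q)$ is computable. The next proposition shows that every type does arise from a KB.

**Proposition 3.** *From $q$ one can compute a TBox $\mathcal T_q$ with the following property. Given $\omega$ and a leaf pattern $D$ over $\star$ and the predicates of $q$, one can compute in polynomial time an ABox $\mathcal A$ such that $\mathcal K=\langle\mathcal T_q,\mathcal A\rangle$ has depth at most one and $\mathsf{tp}(\mathsf{can}^\star(\mathcal K))=\mathsf{tp}(D)$.*

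### 5.2 Queries without UNION

For a single tree, the leaf width can be read off one branch at a time.

**Definition 5 (Probes).** Let $c$ be a non-root node of $t$, and let $\eta$ map the variables of its proper ancestors to individuals. Let $Z$ be the set of atoms of these ancestors under $\eta$, and let $P=\eta(c)$. Then $Z+P$ is a *plain probe* of $t$. A pattern $Z+P^v$ is a *starred probe* of $t$ if it is minimal, in the sense that $Z+P^u\to Z+P^v$ implies $Z+P^v\to Z+P^u$ for every pinching $P^u$.

**Proposition 4.** *For a pattern tree $t$, $\mathsf{lw}(t)$ is the largest treewidth of the core of a probe of $t$, or 0 if there is no probe.*

The plain probes are the patterns measured by Romero's branch treewidth. So the starred probes account for the entire effect of the TBox. Example 2 shows that this effect is unbounded.

**Example 2.** For an undirected graph $H$, with each edge taken in both directions, let
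$$F(H)=\{r(y,z)\}\cup\{\ell(y,y_u)\mid u\in V(H)\}\cup\{p(y_u,y_{u'})\mid uu'\in E(H)\}.$$
Let $K_m$ be the $m$-clique, let $O$ be a single vertex with a loop, and let
$$q_m=A(x)\ \text{OPT}\ \big(F(K_m)+F(O)\big).$$

Since $F(K_m)\to F(O)$, the plain probes of $q_m$ have cores of treewidth 1. Now pinch at the variable $z$ of $F(K_m)$. No other pinching maps to this one. Its starred variable would have to be the $z$ of $F(O)$, which would send the loop into $K_m$. So this pinching gives a starred probe. Its endomorphisms fix $z$ and $y$ and permute the clique, and hence $\mathsf{lw}(q_m)\geq m$.

This gap requires nodes of large treewidth. The graph of $P^v$ is a minor of the graph of $P$, plus one vertex of degree at most one. So if each non-root node of a query $q$ has treewidth at most $k\geq1$ on its new variables, then so do all patterns in $\Phi_{q,\omega}$, and $\mathsf{lw}(q)\leq k$.

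## 6 Complexity

For a class $\mathcal C$ of queries, we study the following problem. As usual, membership in $\mathcal C$ is a promise.

> **EVAL($\mathcal C$)**
>
> **Input:** a $\textit{DL-Lite}_{\mathcal R}$ KB $\mathcal K$, a query $q\in\mathcal C$, a mapping $\omega$
>
> **Decide:** $\omega\in\mathsf{mCanAns}(q,\mathcal K)$

Table 1 compares our results with those for plain graphs.

| | Plain graphs | $\textit{DL-Lite}_{\mathcal R}$ KBs |
|---|---|---|
| Whole fragment | coNP-complete [13] | $\Theta_2^p$-complete |
| FPT classes | bounded domination width [15] | bounded leaf width |
| The class of Example 2 | polynomial time | NP-hard and W[1]-hard |

**Table 1.** Evaluation of unions of well-designed queries without projection. The second row concerns recursively enumerable classes and assumes FPT ≠ W[1].

Recall that $\Theta_2^p$ is polynomial time with non-adaptive access to an NP oracle. It contains both NP and coNP. Let $\mathcal T_1=\{N\sqsubseteq\exists r\}$, where $N$ is a concept name.

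**Proposition 5.** *EVAL for the class of all queries is $\Theta_2^p$-complete. Hardness holds for UNION-free queries over one fixed KB with TBox $\mathcal T_1$.*

**Proposition 6.** *For the class $\{q_m\mid m\geq1\}$ of Example 2, EVAL is in polynomial time when the TBox is empty. When the TBox is $\mathcal T_1$, it is NP-hard, and W[1]-hard with parameter $|q|$.*

We now state the main result.

**Proposition 7 (Dichotomy).** *Let $\mathcal C$ be a recursively enumerable class of unions of pattern trees.*

1. *If $\mathsf{lw}$ is bounded on $\mathcal C$, then EVAL($\mathcal C$) can be solved in time $f(|q|)\cdot|\mathcal K|^{O(1)}$ for a computable $f$. For each fixed $d$, it can be solved in polynomial time over KBs of depth at most $d$.*
2. *Otherwise, EVAL($\mathcal C$) is not fixed-parameter tractable unless FPT = W[1]. This holds even over KBs of depth at most one, with parameter $|q|+|\mathcal T|$.*

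For the lower bound, the difficulty is that adding facts can both create and destroy an answer, and the trees of a UNION can mask each other. So a pattern of large treewidth in $\Phi_{q,\omega}$ does not by itself imply hardness. We instead find two types with different answers and no type strictly between them. Any instance squeezed between these two types must have one of them, which controls all patterns of $\Phi_{q,\omega}$ at once.

The same method applies when TBoxes are restricted as well. Given $\mathcal T$, $q$ and $\omega$, keep $n$ as before. Take as vocabulary the predicates of $\mathcal T$ and $q$, without $\star$, and the individuals in $q$ and $\omega$. On the types of ABoxes that are satisfiable with $\mathcal T$, put
$$\psi_{\mathcal T,q,\omega}(\mathsf{tp}(\mathcal A))=1\quad\text{iff}\quad\omega\in\mathsf{mCanAns}(q,\langle\mathcal T,\mathcal A\rangle).$$
Lemma 6 in the appendix shows that this is a well-defined and computable test. Let $\mathsf w(\mathcal T,q)$ be its largest width over all $\omega$.

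**Proposition 8.** *Assume FPT ≠ W[1], and let $\mathcal P$ be a recursively enumerable class of pairs $(\mathcal T,q)$. Evaluation for $\mathcal P$, with parameter $|\mathcal T|+|q|$, is fixed-parameter tractable iff $\mathsf w$ is bounded on $\mathcal P$.*

## 7 Conclusion and Perspectives

Assuming FPT ≠ W[1], we determined which recursively enumerable classes of projection-free well-designed queries, with top-level UNION, are fixed-parameter tractable under $\mathsf{mCanAns}$ over $\textit{DL-Lite}_{\mathcal R}$. Unlike for conjunctive queries, the TBox moves the frontier, and depth one is enough to move it all the way. The KBs in the lower bounds of Propositions 5 to 7 have no redundant anonymous element, so these bounds are not an artefact of the Skolem chase.

Three questions remain open. We have not classified queries with projection. We have not classified polynomial time over KBs of unbounded depth, where even tree-shaped conjunctive queries are NP-hard [9]. Finally, we have shown that the leaf width is computable, but have not determined the complexity of computing it.

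## A Proof of Proposition 1

By connectedness, the new variables of a node $c$ occur only in $c$ and its descendants. So if $c$ is a child of $S$ and $\mathsf{dom}(\omega)=\mathsf{vars}(S)$, then the variables of $\omega(c)$ are exactly the new variables of $c$. Moreover, $\omega(c)$ does not change when $\omega$ is extended to a larger subtree that avoids $c$.

($\Rightarrow$) Let $\omega=\rho|_{\mathsf{vars}(S)}$ with $S=S_\rho$, and let $S'$ be the subtree witnessing $\rho\in\mathsf{sparqlAns}(t,\mathsf{can}(\mathcal K))$. Each non-root node of $S$ has a new variable bound by $\rho$, so $S\subseteq S'$. This gives condition 1.

Let $c$ be a child of $S$. If $c\notin S'$, then $c$ is a child of $S'$, so $\omega(c)$ has no match. If $c\in S'$, then $\rho$ gives a match of $\omega(c)$, which is anonymous by maximality of $S_\rho$.

($\Leftarrow$) For each child $c$ of $S$ such that $\omega(c)$ has a match, extend $\omega$ by an anonymous one. These matches have disjoint domains. Then keep extending the mapping to children of the current subtree as long as possible. The result is some $\rho\in\mathsf{sparqlAns}(t,\mathsf{can}(\mathcal K))$. Each child of $S$ has a variable that $\rho$ leaves unbound or maps to an anonymous element. So $S_\rho=S$. ∎

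## B Proof of Proposition 2

By Proposition 1, it suffices to show that a pattern $P$ without $\star$ has an anonymous match iff $P^v\to\mathsf{can}^\star(\mathcal K)$ for some $v$.

A match of $P^v$, composed with the identification map $P\to P^v$, is an anonymous match of $P$.

Conversely, let $h$ be an anonymous match, and choose a variable $v$ for which $h(v)$ has maximal depth. Then $h(v)$ is anonymous, so $v$ has no loop. Each neighbour of $v$ is sent to the parent or to a child of $h(v)$, and children are excluded by the choice of $v$. So all neighbours have the same image, and at most one of them is an individual. Hence $P^v$ is defined, and $h$ induces a match of it. ∎

## C Proof of Proposition 3

A *shape* $\tau$ is a set of concept names and roles over the predicates of $q$. For each shape, take a fresh concept name $N_\tau$ and a fresh role name $s_\tau$. Let $\mathcal T_q$ consist of the axioms
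$$N_\tau\sqsubseteq\exists s_\tau,\qquad s_\tau\sqsubseteq R\quad(R\in\tau),\qquad \exists s_\tau^-\sqsubseteq A\quad(A\in\tau).$$

Replace the unstarred variables of $D$ with distinct fresh individuals, and put all resulting variable-free atoms into $\mathcal A$. For each starred variable $v$, let $a$ be its neighbour, or a fresh individual if it has none. Add $N_\tau(a)$, where $\tau$ consists of the concept names other than $\star$ on $v$, and of the roles from $a$ to $v$.

The KB is satisfiable, as it has no disjointness axiom. Its anonymous elements are the elements $as_\tau$ with $N_\tau(a)\in\mathcal A$, so it has depth at most one. Restricted to $\star$ and the predicates of $q$, the set $\mathsf{can}^\star(\mathcal K)$ is a renamed copy of $D$ in which starred variables with the same neighbour and shape have been merged. This merging preserves homomorphic equivalence. The patterns in $\mathcal L$ mention no fresh symbol, so the two types are equal. ∎

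## D Proof of Proposition 4

Let $k$ be the largest treewidth of the core of a probe of $t$, or 0 if there is no probe. Each probe has at most $n$ atoms. The two inequalities are Lemmas 1 and 2.

**Lemma 1.** $\mathsf{lw}(t)\leq k$.

*Proof.* Fix $\omega$ and a type $L$. If no subtree $S$ has $\mathsf{vars}(S)=\mathsf{dom}(\omega)$, then $\varphi_{t,\omega}$ is constant. Otherwise, $\varphi_{t,\omega}(L)$ is false unless $L$ contains $\omega(S)$, which has treewidth 0.

Suppose that $\omega(S)\in L$. Let $c$ be a child of $S$, and let $Z$ and $P$ be as in Definition 5 for the restriction of $\omega$. Since $Z\subseteq\omega(S)$, we have $P\in L$ iff the core of $Z+P$ is in $L$. Each $Z+P^v$ receives a homomorphism from a minimal one. So some $P^v$ is in $L$ iff the core of some starred probe $Z+P^v$ is in $L$. Thus $\varphi_{t,\omega}(L)$ is determined by the patterns of treewidth at most $k$ in $L$. ∎

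**Lemma 2.** $\mathsf{lw}(t)\geq k$.

*Proof.* Assume $k\geq1$. Choose a probe whose core $C$ has treewidth $k$, taking a plain probe if possible. Let $c,\eta,Z,P$ be as in Definition 5 for this probe.

Let $W$ be the sum of all leaf patterns that map to $C$, have at most $n$ atoms, and have treewidth less than $k$. Then $Z\subseteq W$ and $W\to C$. Also $C\not\to W$. Otherwise the composition $C\to W\to C$ would be an automorphism, so $W$ would contain a copy of $C$, although its treewidth is less than $k$.

Let $W_0$ be $W$ with its unstarred variables replaced by distinct fresh individuals, and let $W_1=W_0+C$. A pattern without these fresh individuals maps to $W_0$ iff it maps to $W$.

*Claim.* If a leaf pattern $Q$ has at most $n$ atoms and treewidth less than $k$, and $Q\to W_1$, then $Q\to W_0$.

To see this, fix a match of $Q$ in $W_1$, and replace each variable that it sends to an individual by that individual. Starred variables are not replaced, so the result is a leaf pattern of treewidth less than $k$. As $W_0$ and $C$ share no variable, the result splits as $Q_0+Q_1$ with $Q_0\to W_0$ and $Q_1\to C$. Then $Q_1$ is a summand of $W$, so $Q\to Q_0+Q_1\to W_0$. This proves the claim.

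We now build $\omega$. Start with $\omega=\eta$, and with the subtree $S$ of proper ancestors of $c$. Say that a child $c'$ of $S$ *passes* in $U$ if $\omega(c')\not\to U$ or some pinching of $\omega(c')$ maps to $U$.

As long as some child $c'\neq c$ does not pass in $W_0$, choose a match of $\omega(c')$ in $W_0$. This match uses only individuals: if it sent $v$ to a starred variable, it would induce a match of $\omega(c')^v$. Extend $\omega$ by this match, and add $c'$ to $S$.

At the end, $\omega(S)\subseteq W_0$, the node $c$ is a child of $S$ with $\omega(c)=P$, and all other children pass in $W_0$. There are two cases.

- *The probe is plain.* Then $P\not\to W_0$, since $C\not\to W$. So $\Phi_{t,\omega}$ is true in $W_0$. On the other hand, $P\to W_1$, and $W_1$ contains no $\star$. So $\Phi_{t,\omega}$ is false in $W_1$.

- *The probe is a starred probe $Z+P^v$.* Then all plain probes have cores of treewidth less than $k$. The core of $Z+P$ maps to $C$, so it is a summand of $W$, and $P\to W_0$. If some $P^u$ mapped to $W_0$, we would have $Z+P^u\to W\to C$. Minimality would then give $C\to Z+P^u\to W$, which is impossible. So $c$ does not pass in $W_0$, and $\Phi_{t,\omega}$ is false there.

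  In $W_1$, the node $c$ passes because $P^v\to C$. Consider another child $c'$. If a pinching of $\omega(c')$ maps to $W_0$, then it maps to $W_1$. Otherwise $\omega(c')\not\to W_0$. Let $Z'+\omega(c')$ be the corresponding plain probe, where $Z'\subseteq W_0$. The claim, applied to its core, gives $\omega(c')\not\to W_1$. So all children pass in $W_1$, and $\Phi_{t,\omega}$ is true there.

By the claim, $\mathsf{tp}(W_0)$ and $\mathsf{tp}(W_1)$ contain the same patterns of treewidth less than $k$. In both cases $\varphi_{t,\omega}$ separates them, so its width is at least $k$. ∎

## E Complexity Proofs

### E.1 Matching a Pattern

The following lemma uses the leaf elimination of [7].

**Lemma 3.** *Deciding $P\to\mathsf{can}^\star(\mathcal K)$ is in NP. For each fixed $k$, if $P$ has $m$ variables and treewidth at most $k$, then it can be decided in time $m!\cdot(|P|+|\mathcal K|)^{O(1)}$.*

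*Proof.* The *kind* of an individual is the individual itself, and the kind of an element $dR$ is $R$. The kind of an element determines its unary atoms, the kinds of its children, and the atoms linking it to them. These data are computable in polynomial time. By reachability, so is the set of kinds that occur in $\mathsf{can}(\mathcal K)$.

We solve a more general problem, in which each variable carries a list of permitted kinds and need not occur in an atom. A match either uses only individuals, or sends some variable $v$ to an anonymous element of maximal depth.

The first alternative is a conjunctive query over the entailed assertions, with the lists as unary relations. It is in NP, and in polynomial time for bounded treewidth [6].

In the second alternative, $v$ has no loop and all its neighbours are sent to the parent of its image, as in Appendix B. We eliminate $v$ as follows.

- If $v$ has no neighbour, check that some occurring anonymous kind satisfies its list and its unary atoms. Then delete $v$ and its atoms.
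- Otherwise, identify the neighbours of $v$ into one term $u$, failing if they include two individuals. Permit for $u$ only those kinds that all identified variables permit, and that have a child satisfying the list and the atoms of $v$. If $u$ is an individual, check this condition directly. Then delete $v$ and its atoms.

A match in the second alternative induces a match of the reduced instance. Conversely, every match of the reduced instance extends to the original one.

Guessing the successive variables $v$ gives membership in NP. The graph of a reduced instance is a minor of the previous graph, so its treewidth does not increase. Trying all sequences of variables therefore gives the stated time bound. ∎

### E.2 Proof of Proposition 5

By Proposition 2 and Lemma 3, it suffices to ask one NP question for each pattern in $\Phi_{q,\omega}$. These questions are non-adaptive, so the problem is in $\Theta_2^p$.

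For hardness we use Wagner's criterion [16], together with closure of $\Theta_2^p$ under complement. Consider lists of graphs $G_1,\dots,G_{2m}$ in which the 3-colourable graphs form an initial segment. A problem is $\Theta_2^p$-hard if a polynomial-time map sends each such list to a positive instance exactly when this segment has even length.

Take the TBox $\mathcal T_1$ and the following ABox, where $i\neq j$ range over $\{1,2,3\}$:
$$A(a),\quad r(b_0,b_1),\ \ell(b_0,o),\ p(o,o),\quad N(b),\ \ell(b,c_i),\ p(c_i,c_j),\quad p'(c_i,c_j).$$
The only anonymous element is $br$, and its only atom in $\mathsf{can}(\mathcal K)$ is $r(b,br)$.

The pattern $F(H)$ of Example 2 always has a match, namely $y\mapsto b_0$, $z\mapsto b_1$, $y_u\mapsto o$. An anonymous match must send $z$ to $br$, hence $y$ to $b$, and hence each $y_u$ to some $c_i$. So one exists iff $H$ is 3-colourable.

Let $F'(H)=\{p'(x_u,x_{u'})\mid uu'\in E(H)\}$. This pattern has a match iff $H$ is 3-colourable, and it never has an anonymous match.

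Let $t$ have root $A(x)$ and $m$ children, the $i$-th labelled $F'(G_{2i-1})+F(G_{2i})$ on its own variables. By Proposition 1, $\{x\mapsto a\}$ is an answer iff, for each $i$, the graph $G_{2i}$ is 3-colourable whenever $G_{2i-1}$ is. This holds iff the initial segment has even length. ∎

### E.3 Proof of Proposition 6

Let the TBox be empty. A mapping that binds all variables is checked atom by atom. A mapping $\{x\mapsto a\}$ is an answer iff $A(a)\in\mathcal A$ and the three-atom pattern $F(O)$ has no match. No other mapping is an answer. So evaluation is polynomial.

Now take $\mathcal T_1$ and a loop-free graph $G$. In the ABox of Section E.2, replace the triangle on $c_1,c_2,c_3$ by $G$. The optional part of $q_m$ has a match through $b_0$. As before, $F(H)$ has an anonymous match iff $H$ maps homomorphically to $G$. This fails for $H=O$, and it holds for $H=K_m$ iff $G$ has an $m$-clique.

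So $\{x\mapsto a\}$ is an answer to $q_m$ iff $G$ has an $m$-clique. Since $|q_m|=O(m^2)$, both hardness claims follow. ∎

### E.4 Proof of Proposition 7

**Upper bounds.** Let $k\geq1$ bound $\mathsf{lw}$ on $\mathcal C$.

For the first bound, compute $\mathcal L$, all types, and $\varphi_{q,\omega}$. This takes time bounded by a computable function of $|q|$. With Lemma 3, find the patterns in $\mathcal L$ of treewidth at most $k$ that map to $\mathsf{can}^\star(\mathcal K)$. Return the value of $\varphi_{q,\omega}$ on any type whose patterns of treewidth at most $k$ are exactly these. This is correct by Proposition 2 and Definition 3.

For the second bound, $U=\mathsf{can}^\star(\mathcal K)$ can be built in polynomial time, because the depth is bounded. Write $P\rightsquigarrow U$ if Duplicator wins the existential $(k+1)$-pebble game on $P$ and $U$. We use the following facts from [6, 10], which are stated for patterns with individuals in [15, Propositions 2–4]:

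- (a) The relation $\rightsquigarrow$ is decidable in polynomial time for fixed $k$.
- (b) If $P$ has treewidth at most $k$, then $P\rightsquigarrow U$ iff $P\to U$.
- (c) If $P\to P'$ and $P'\rightsquigarrow U$, then $P\rightsquigarrow U$.
- (d) If $P\rightsquigarrow U$ and $P'\rightsquigarrow U$, then $P+P'\rightsquigarrow U$.

Let $L^*=\{P\in\mathcal L\mid P\rightsquigarrow U\}$. By (c) and (d), $L^*=\mathsf{tp}(\Sigma L^*)$, so $L^*$ is a type. By (b), it has the same patterns of treewidth at most $k$ as $\mathsf{tp}(U)$. Hence $\varphi_{q,\omega}(L^*)=\varphi_{q,\omega}(\mathsf{tp}(U))$. To compute the left-hand side, we only need to play the game for the patterns that occur in $\Phi_{q,\omega}$. By (a), this takes polynomial time.

**Lower bound.** An *$H$-coloured graph* is a graph $G$ whose vertices are coloured by vertices of $H$. A *colourful copy* of a subgraph $H'$ of $H$ chooses a vertex $f(u)$ of colour $u$ for each $u\in V(H')$, so that edges of $H'$ are sent to edges of $G$. The next lemma is standard (cf. [8]).

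**Lemma 4.** *There is a computable function $g$ with the following property. Given $j$, a graph $H$ of treewidth at least $g(j)$, and a loop-free graph $G_0$, one can compute an $H$-coloured graph that has a colourful copy of $H$ iff $G_0$ has a $j$-clique. The time is polynomial in $|G_0|$, up to a factor computable from $H$.*

*Proof.* By the Excluded Grid Theorem [14], there is a computable $g$ such that $H$ has a $j\times j$ grid minor. Find one, with branch sets $V_{ab}$.

For $u\in V_{ab}$, the vertices of colour $u$ are the triples $(u,x,y)$ with $x,y\in V(G_0)$, where $x=y$ if $a=b$, and $xy\in E(G_0)$ otherwise. Each remaining colour has a single vertex. Vertices with adjacent colours are joined, except that triples from the same row must agree on $x$, and triples from the same column must agree on $y$.

Rows and columns are connected. So a colourful copy amounts to a value $x_a$ for each row and a value $y_b$ for each column, with $x_a=y_a$, and with $x_ay_b\in E(G_0)$ for $a\neq b$. This is exactly a $j$-clique. ∎

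**Lemma 5.** *Let $\varphi$ be a test of width greater than $k$. From $\varphi$ and $k$, one can compute two types $L,L'$ with $\varphi(L)\neq\varphi(L')$, and a graph $H$ of treewidth at least $k$, with the following property. From each $H$-coloured graph $G$, one can compute a leaf pattern $E_G$ over the vocabulary whose type is $L'$ if $G$ has a colourful copy of $H$, and $L$ otherwise. The time is polynomial in $|G|$, up to a factor computable from $\varphi$.*

*Proof.* We proceed in four steps.

*Step 1: two consecutive types.* There are types $L_1,L_2$ with different values under $\varphi$ that contain the same patterns of treewidth at most $k$. Their intersection is a type in the domain of $\varphi$. Without loss of generality, $\varphi(L_1\cap L_2)\neq\varphi(L_1)$.

Take a maximal chain of types from $L_1\cap L_2$ to $L_1$. It has consecutive members $L\subsetneq L'$ with $\varphi(L)\neq\varphi(L')$, and no type lies strictly between them. Since $L'\setminus L\subseteq L_1\setminus L_2$, every pattern in $L'\setminus L$ has treewidth greater than $k$.

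Choose $P\in L'\setminus L$ with the fewest atoms. Let $H$ be the graph of $P$ restricted to its unstarred variables. Starred variables have degree at most one, so $H$ has treewidth at least $k$.

*Step 2: every homomorphism $h:P\to\Sigma L+P$ is an automorphism of $P$.* Let $P_0=h(P)\cap P$, so that $P\to\Sigma L+P_0$. As a subset of $P$, the pattern $P_0$ belongs to $L'$. If $P_0\neq P$, then $P_0\in L$ by the choice of $P$. This gives $P\to\Sigma L$, contradicting $P\notin L$.

So $P\subseteq h(P)$, and counting atoms gives $h(P)=P$. Since $h$ fixes individuals, every variable of $P$ is the image of a variable. Hence $h$ permutes the variables of $P$, and is an automorphism.

*Step 3: the construction.* For an atom $\alpha$ of $P$, consider the vertices of $H$ that occur in $\alpha$ or are the neighbour of a starred variable of $\alpha$. They induce a subgraph $H_\alpha$, which is empty, a single vertex, or a single edge.

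For a colourful copy $f$ of $H_\alpha$ in $G$, define the atom $f(\alpha)$ as follows:

- replace each $u\in V(H)$ with $f(u)$, regarded as a variable;
- replace each starred variable $v$ whose neighbour is some $u\in V(H)$ with a variable $(v,f(u))$;
- leave all other terms unchanged.

Let $D_G$ be the set of all these atoms, and let $E_G=\Sigma L+D_G$. The only neighbour of a variable $(v,x)$ is $x$, so $D_G$ and $E_G$ are leaf patterns.

Let $\pi$ send each vertex of $G$ to its colour, send $(v,x)$ to $v$, and fix all other terms. Then $\pi$ is a homomorphism $E_G\to\Sigma L+P$. Therefore
$$\Sigma L\ \to\ E_G\ \to\ \Sigma L+P\ \to\ \Sigma L'.$$
So $L\subseteq\mathsf{tp}(E_G)\subseteq L'$. By Step 1, this type is $L'$ if $P\to E_G$, and $L$ otherwise.

*Step 4: $P\to E_G$ iff $G$ has a colourful copy of $H$.* A colourful copy $f$ of $H$ gives the homomorphism $\alpha\mapsto f(\alpha)$.

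Conversely, let $h:P\to E_G$. By Step 2, $\sigma=\pi\circ h$ is an automorphism of $P$. Then $h'=h\circ\sigma^{-1}$ is a homomorphism $P\to E_G$, and $\pi\circ h'$ is the identity. So for each $u\in V(H)$, the term $h'(u)$ is a vertex of $G$ of colour $u$. If $uu'$ is an edge of $H$, then $h'(u)$ and $h'(u')$ share an atom of $D_G$, so they are adjacent in $G$. Thus $h'$ gives a colourful copy of $H$. ∎

Now suppose that $\mathsf{lw}$ is unbounded on $\mathcal C$, and let $(G_0,j)$ be an instance of the clique problem. Enumerate $\mathcal C$ until some $\varphi_{q,\omega}$ has width greater than $g(j)$. Apply Lemma 5 to obtain $L$, $L'$ and $H$, and Lemma 4 to obtain $G$. Then apply Proposition 3 to $E_G$ to obtain a KB $\mathcal K=\langle\mathcal T_q,\mathcal A\rangle$ of depth at most one.

By Proposition 2, the answer to the instance $(\mathcal K,q,\omega)$ is $\varphi_{q,\omega}(L')$ if $G_0$ has a $j$-clique, and is the opposite value otherwise. The objects $q,\omega,\mathcal T_q,L,L',H$ are computed from $j$ alone. The remaining work is polynomial in $|G_0|$, up to a factor computable from $j$. So a fixed-parameter algorithm for EVAL($\mathcal C$) would give one for the W[1]-complete clique problem. ∎

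### E.5 Proof of Proposition 8

**Lemma 6.** *The function $\psi_{\mathcal T,q,\omega}$ is a well-defined and computable test. Moreover, satisfiability of $\langle\mathcal T,\mathcal A\rangle$ depends only on $\mathsf{tp}(\mathcal A)$.*

*Proof.* We use two standard properties of $\textit{DL-Lite}_{\mathcal R}$ [3]. Unsatisfiability is witnessed by at most two assertions. In a satisfiable KB, each entailed basic concept or role assertion follows from $\mathcal T$ and a single assertion.

Suppose that $\mathsf{tp}(\mathcal A)=\mathsf{tp}(\mathcal A')$. Let $\mathcal A_0\subseteq\mathcal A$ have at most $n$ assertions, over the predicates of $\mathcal T$ and $q$. Turning its individuals outside the vocabulary into variables gives a pattern in this type. So some map $h$ on individuals fixes the vocabulary and satisfies $h(\mathcal A_0)\subseteq\mathcal A'$.

Such maps preserve unsatisfiability, and $n\geq2$. By symmetry, $\mathcal A$ and $\mathcal A'$ are both satisfiable or both unsatisfiable with $\mathcal T$.

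Assume that both are satisfiable, and let a pattern $P$ of $\Phi_{q,\omega}$ map to $\mathsf{can}^\star(\langle\mathcal T,\mathcal A\rangle)$. By the second property and the definition of the chase, each atom in its image is generated by a single assertion. So $P\to\mathsf{can}^\star(\langle\mathcal T,\mathcal A_0\rangle)$ for some $\mathcal A_0$ as above. The map
$$aR_1\cdots R_m\ \mapsto\ h(a)R_1\cdots R_m\qquad(m\geq0)$$
sends every atom of this set, including the $\star$ atoms, into $\mathsf{can}^\star(\langle\mathcal T,\mathcal A'\rangle)$. It fixes the individuals of $P$, so $P$ maps there too. By symmetry and Proposition 2, the two KBs agree on $\omega$. Hence $\psi_{\mathcal T,q,\omega}$ is well defined.

If $\mathcal A$ is satisfiable with $\mathcal T$ and $L\subseteq\mathsf{tp}(\mathcal A)$ is a type, then $\Sigma L\to\mathcal A$. So $\Sigma L$, with fresh individuals in place of its variables, is a satisfiable ABox of type $L$. Thus the domain is closed as Definition 3 requires. The domain and the values can be computed on these ABoxes, using Proposition 2 and Lemma 3. ∎

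Suppose that $\mathsf w$ is at most $k$ on $\mathcal P$. Compute $\psi_{\mathcal T,q,\omega}$, and find the patterns in $\mathcal L$ of treewidth at most $k$ that map to $\mathcal A$. Each of these checks takes polynomial time [6], and together they determine the answer. This is a fixed-parameter algorithm.

If $\mathsf w$ is unbounded, repeat the reduction of Section E.4 with $\psi_{\mathcal T,q,\omega}$ in place of $\varphi_{q,\omega}$. Here $E_G$ contains no $\star$, and replacing its variables with distinct fresh individuals gives an ABox of the same type. This type is $L$ or $L'$, so the ABox is satisfiable with $\mathcal T$ by Lemma 6. The answer for this ABox then determines whether $G_0$ has a $j$-clique. ∎
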